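# A SHORT PROOF OF WARD'S CLASSIFICATION OF QUANTIFICATIONAL TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Optimality conditions for nonsmooth problems are built from conical approximations to sets, and the two best known approximations have complementary merits. The contingent cone $K$ is isotone and preserves unions. The Clarke tangent cone $T$ is convex and preserves products. Which features of their definitions are responsible?

Ward [**8**] answered this question for a large class of cones, each defined by a string of eight quantifiers and two auxiliary set systems $J$ and $M$. No single theorem of [**8**] is labelled as the main one. We take its central result to be the classification summarized in its Table 6.2, that is, Proposition 2.2 and Theorems 2.3, 2.5, 2.10, 3.1, 3.3, 3.5 and 3.15. Under stated conditions on $J$ and $M$, these tell us which quantifiers make the approximation a cone, closed, open, isotone or convex, and which yield rules for products, intersections and unions.

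Ward gives a separate argument for each property. We prove the classification, for general $J$ and $M$, mainly from two observations.

(i) The outermost quantifier ranges over the neighborhoods of a direction. It exhibits either the cone or its complement as a union of open sets. This gives openness and closedness together, with no use of the linear structure.

(ii) The rules for products, intersections, unions and convexity all require a conjunction to pass through quantifiers. The only obstruction is an existential variable shared by the two conjuncts, and it disappears when witnesses can be shrunk to a common one. One lemma therefore serves all four rules.

Our hypotheses are Ward's or weaker, except that in the product rule we state two conventions he leaves unstated: neighborhoods in a product space are boxes, and the sets from which points are chosen are nonempty. Without them the rule is false. Remark 3.7 gives the examples and compares the hypotheses in detail.

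The ingredients are elementary and have precedents. Dolecki [**2**] studied tangent cones through filters, grills and their duality. Kutateladze [**4**] (see also [**5**]) shortened the quantifier strings by means of infinitesimals, and Ioffe [**3**] considered the principal series defined below. Observation (i) adapts the usual reason why limits of sets are closed. Convexity rests on the familiar idea of taking two steps in succession, as in Rockafellar [**6**], and our arguments for the cone property and isotonicity are Ward's in abbreviated form. What we contribute is the common proof. We know of no treatment other than Ward's that allows general $J$ and $M$, and we use no result of [**8**].

Section 2 deals with the cone property, isotonicity and observation (i), and Section 3 with observation (ii). Section 4 records the impossibility theorems that accompany the classification, and Section 5 summarizes. The other topics of [**8**], such as directional derivatives, are not treated.

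Throughout, $E$ is a real topological vector space and $N(y)$ is the family of neighborhoods of $y$. A *cone* is a possibly empty set stable under multiplication by positive scalars. An ordered set is *directed* if any two elements have a common lower bound. A property is *hereditary* if it passes from an element to all smaller ones. Sets are ordered by inclusion, and tuples componentwise.

**2. The definition and its first consequences.**

*Definition* 2.1 [**8**]. Choose $Q_Y,Q_X,Q_\lambda\in\{\forall,\exists\}$, and let a prime denote the opposite quantifier. For $X\in N(x)$ and $Y\in N(y)$, let $J(X)$ and $M_y(Y)$ be given families of subsets of $X$ and $Y$. For $x\in C\subset E$, the associated *q-cone* $A(C,x)$ consists of those $y$ for which

$$
\begin{gathered}
Q_Y\,Y\in N(y),\quad Q_X\,X\in N(x),\quad Q_\lambda\,\lambda>0,\quad \exists\,W\in J(X),\quad \exists\,Z\in M_y(Y),\\
Q_X'\,x'\in W\cap C,\quad Q_\lambda'\,t\in(0,\lambda),\quad Q_Y'\,y'\in Z:\qquad x'+ty'\in C.
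\end{gathered}\tag{2.1}
$$

The family $J(X)$ may depend on $x$, which stays fixed in each argument. The *standard choices* are as follows.

- $J(X)$ has the single member $X$ or the single member $\{x\}$. We write "$J=X$" or "$J=x$".
- $M_y(Y)$ has the single member $Y$ or the single member $\{y\}$, or it consists of all nonempty compact subsets of $Y$ [**1**]. We write "$M=Y$", "$M=y$" or "$M$ compact".

The standard choices other than the compact one give the *principal series*. When $J=x$ we simply put $x'=x$, as in the usual definition of $K$. Then $Q_X$ plays no role, and $A(C,x)$ is also defined for $x\notin C$.

With $Q_Y=\forall$ and $M=Y$, we obtain $T$ from $J=X$ and $Q_X=Q_\lambda=\exists$. We obtain $K$ from $J=x$ and $Q_\lambda=\forall$, and the Ursescu cone $k$ from $J=x$ and $Q_\lambda=\exists$.

THEOREM 2.2. *Let $A$ be a q-cone.*

(a) *If $\alpha Z\in M_{\alpha y}(\alpha Y)$ whenever $\alpha>0$ and $Z\in M_y(Y)$, then $A(C,x)$ is a cone.*

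(b) *If $Q_X=\forall$, then $A$ is isotone: $A(C_1,x)\subset A(C_2,x)$ for $x\in C_1\subset C_2$.*

(c) *Suppose that, for all $y,z$ and $Y\in N(y)\cap N(z)$, each member of $M_y(Y)$ is contained in (if $Q_Y=\forall$) or contains (if $Q_Y=\exists$) a member of $M_z(Y)$. Then $A(C,x)$ is closed if $Q_Y=\forall$ and open if $Q_Y=\exists$.*

*Proof.* (a) The substitution
$$(Y,\lambda,Z,t,y')\mapsto(\alpha Y,\lambda/\alpha,\alpha Z,t/\alpha,\alpha y')$$
fixes $x'+ty'$. It maps each range in the formula for $y$ onto the corresponding range for $\alpha y$, except that the range of $Z$ need only be mapped into its counterpart. This suffices because $Z$ is existential.

(b) Here $x'$ is existential, so enlarging $C$ preserves (2.1).

(c) The part of (2.1) after the first quantifier involves $y$ only through $M_y(Y)$. Enlarging $Z$ preserves "$\exists\,y'\in Z$", and shrinking $Z$ preserves "$\forall\,y'\in Z$". By hypothesis, then, this part has the same truth value for all $y\in\operatorname{int}Y$. Call $Y$ *good* if that value is true. We have

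$$A(C,x)=\bigcup_{Y\text{ good}}\operatorname{int}Y\quad\text{if }Q_Y=\exists,\qquad E\setminus A(C,x)=\bigcup_{Y\text{ not good}}\operatorname{int}Y\quad\text{if }Q_Y=\forall.\qquad\square$$

The hypothesis of (c) is automatic whenever $M_y(Y)$ does not depend on $y$.

**3. Passing a conjunction through the quantifiers.** The following rules of logic underlie the rest of the classification.

LEMMA 3.1. *Let $Q\in\{\forall,\exists\}$.*

(a) (Separate variables.) *For sets $S_1,S_2$, assumed nonempty if $Q=\forall$,*
$$Q(s_1,s_2)\in S_1\times S_2\,[\varphi_1(s_1)\wedge\varphi_2(s_2)]\iff[Qs_1\in S_1\ \varphi_1(s_1)]\wedge[Qs_2\in S_2\ \varphi_2(s_2)].$$

(b) (Shared variable.) *One always has*
$$Qs\in S\,[\varphi_1(s)\wedge\varphi_2(s)]\ \Longrightarrow\ [Qs\in S\ \varphi_1(s)]\wedge[Qs\in S\ \varphi_2(s)].$$
*The converse holds if $Q=\forall$. It also holds if $Q=\exists$, $S$ is directed, and both $\varphi_i$ are hereditary.*

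*Proof.* In (a), pair the witnesses if $Q=\exists$, and vary one coordinate at a time if $Q=\forall$. In (b), only the last assertion needs comment: take an element below both witnesses. $\square$

THEOREM 3.2. *Let $x_i\in C_i\subset E_i$ for $i=1,2$, and let $A$ be defined on $E_1$, $E_2$ and $E_1\times E_2$ by the same quantifiers. Assume that*

(i) *on $E_1\times E_2$, the variables $X$ and $Y$ range over boxes, that is, products of neighborhoods;*

(ii) *on $E_i$, every $W$ meets $C_i$ and every $Z$ is nonempty;*

(iii) *$J(X_1\times X_2)\subset\{W_1\times W_2:W_i\in J(X_i)\}$ and $M_{(y_1,y_2)}(Y_1\times Y_2)\subset\{Z_1\times Z_2:Z_i\in M_{y_i}(Y_i)\}$.*

*Then*
$$A(C_1\times C_2,(x_1,x_2))\subset A(C_1,x_1)\times A(C_2,x_2).\tag{3.1}$$
*Equality holds if $Q_\lambda=\exists$ and both inclusions in* (iii) *are equalities.*

*Proof.* For the product, (2.1) ends with the conjunction of $x_1'+ty_1'\in C_1$ and $x_2'+ty_2'\in C_2$. Move this conjunction outward, one quantifier at a time. Use Lemma 3.1(b) for the shared variables $t$ and $\lambda$, and Lemma 3.1(a) for the others, after enlarging the ranges of the existential variables $W$ and $Z$ by (iii). This proves (3.1).

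Under the additional hypotheses every step is reversible: no range has been enlarged, $t$ is universal, and the statements following "$\exists\,\lambda$" are hereditary in $\lambda$. $\square$

For the next three results, put
$$\mathcal J=\bigcup_{X\in N(x)}J(X),\qquad \mathcal M_y=\bigcup_{Y\in N(y)}M_y(Y).$$

THEOREM 3.3. *Suppose that $Q_Y=Q_X=Q_\lambda=\exists$, and that $\mathcal J$ and each $\mathcal M_y$ are directed. Then, for $x\in C_1\cap C_2$,*
$$A(C_1,x)\cap A(C_2,x)\subset A(C_1\cap C_2,x).\tag{3.2}$$

*Proof.* Formula (2.1) says that some triple $(W,\lambda,Z)\in\mathcal J\times(0,\infty)\times\mathcal M_y$ has the hereditary property $(W\cap C)+(0,\lambda)Z\subset C$. By Lemma 3.1(b), one triple serves both $C_1$ and $C_2$. It then serves their intersection. $\square$

The union rule is the same argument applied to the negation of (2.1).

THEOREM 3.4. *Suppose that $J=x$ and $Q_Y=Q_\lambda=\forall$. Suppose also that each member of $M_y(Y_1)$ lies in a member of $M_y(Y_2)$ whenever $Y_1\subset Y_2$ are neighborhoods of $y$. Then, for all $C_1$ and $C_2$,*
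$$A(C_1\cup C_2,x)=A(C_1,x)\cup A(C_2,x).\tag{3.3}$$

*Proof.* We have $y\notin A(C,x)$ exactly when some pair $(Y,\lambda)\in N(y)\times(0,\infty)$ has the hereditary property
$$x+(0,\lambda)Z\subset E\setminus C\quad\text{for all }Z\in M_y(Y).$$
This property for $C_1\cup C_2$ is the conjunction of the properties for $C_1$ and $C_2$. Apply Lemma 3.1(b). $\square$

THEOREM 3.5. *Suppose that $Q_Y=\forall$, $Q_X=Q_\lambda=\exists$, $\mathcal J$ is directed, and the hypothesis of Theorem* 2.2(a) *holds. Assume further that*

(i) *if $Z_i\in M_{y_i}(Y_i)$ and $Y_1+Y_2\subset Y$, then $Z_1+Z_2$ lies in a member of $M_{y_1+y_2}(Y)$;*

(ii) *for each $W'\in\mathcal J$ and $y\in E$, there are $W\in\mathcal J$, $\lambda>0$ and $Y\in N(y)$ with $W+(0,\lambda)Y\subset W'$.*

*Then $A(C,x)$ is convex.*

*Proof.* Call $Z$ *usable* if some pair $(W,\lambda)\in\mathcal J\times(0,\infty)$ has the hereditary property
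$$W\cap C\subset C-tZ\quad\text{for all }t\in(0,\lambda).\tag{3.4}$$
Then $y\in A(C,x)$ means that $M_y(Y)$ has a usable member for every $Y\in N(y)$.

Let $y_1,y_2\in A(C,x)$ and $Y\in N(y_1+y_2)$, and choose $Y_i\in N(y_i)$ with $Y_1+Y_2\subset Y$. Take a usable $Z_2\in M_{y_2}(Y_2)$, with pair $(W_2,\lambda_2)$. By (ii), we may shrink $Y_1$ so that $W+(0,\lambda)Y_1\subset W_2$ for some pair with $\lambda\le\lambda_2$. Now take a usable $Z_1\in M_{y_1}(Y_1)$. By Lemma 3.1(b), one pair $(W,\lambda)$ satisfies both the last condition and (3.4) for $Z_1$. For $t\in(0,\lambda)$, therefore,
$$W\cap C\subset(W_2\cap C)-tZ_1\subset C-t(Z_1+Z_2).$$
Thus $Z_1+Z_2$ is usable, and (i) gives $y_1+y_2\in A(C,x)$. A cone closed under addition is convex. $\square$

This completes the classification. For the standard choices it reads as follows.

COROLLARY 3.6. *Let $J$ and $M$ be standard. Then $A(C,x)$ is a cone and* (3.1) *holds. Each further property in Table* 5.1 *holds under the conditions in its row.*

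*Proof.* If $M$ is compact and $Q_Y=\exists$, taking $Y=E$ and $Z=\{0\}$ shows that $A(C,x)=E$, and the assertions are trivial. In the other cases the hypotheses above are immediate, apart from three points.

First, condition (ii) of Theorem 3.5 for $J=X$ is the continuity of $(w,t,y')\mapsto w+ty'$ at $(x,0,y)$. Second, restricting $X$ and $Y$ to boxes does not change the cone. Indeed, the statement following each of these variables persists under shrinking if the variable is existential, and under enlargement if it is universal. Third, if $M$ is compact and $Q_Y=\forall$, a compact subset of a box can be enlarged to the product of its projections. We may thus assume equality in Theorem 3.2(iii). $\square$

*Remark* 3.7. We check that Ward's statements are covered. Theorem 2.2(a) and (b) have his hypotheses.

(a) His Theorems 2.3 and 2.5 compare the families $M(Y_1)$ and $M(Y_2)$ for all $Y_1\subset Y_2$, and their proofs apply this at different base points. Theorem 2.2(c) needs only $Y_1=Y_2$. Neither hypothesis admits $M=y$, although his summary table lists that case. It must be excluded: if $C$ is an open half-plane together with a boundary point $0$, then $J=x$ and $M=y$ give $A(C,0)=C$, which is neither open nor closed.

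(b) His Theorem 3.1 makes $\mathcal J$ and $\mathcal M_y$ closed under finite intersections, hence directed. His Theorem 3.3 requires each member of $M(Y_1\cap Y_2)$ to have the form $Z_1\cap Z_2$ with $Z_i\in M(Y_i)$. Taking $Y_1\subset Y_2$ gives the hypothesis of our Theorem 3.4.

(c) His Theorem 3.15 assumes $J(X_1\cap X_2)=J(X_1)\cap J(X_2)$. This must refer to intersections of members if it is to include $T$, and it then makes $\mathcal J$ directed. He states our condition (ii) for every $Y\in N(y)$. We need only one $Y$, which matters because the condition with $Y=E$ fails for $T$. His other two conditions give the scaling hypothesis and our (i).

(d) His Theorem 3.5 states only condition (iii) of our Theorem 3.2, although its proof works with boxes. Neither (i) nor (ii) can simply be dropped. Let $C_1$ be the union of the axes in $\mathbf R^2$, let $C_2=\mathbf R$, and use the definition of $T$ at the origin, so that $e_1\notin A(C_1,0)$. If we reset $J(X)=\{\{x\}\}$ for the neighborhoods in the product that are not boxes, then $A$ contains $k$ on the product. If instead we reset $J(X)=\{\emptyset\}$ on the second factor and on the product, then $A$ is the whole product space. In both cases (iii) holds, but $(e_1,0)\in A(C_1\times C_2,0)$, contrary to (3.1).

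**4. Incompatible properties.** Ward also asked whether one approximation could combine the merits of $K$ and $T$. For completeness we include his negative answers: Theorems 4.1, 4.2 and 4.4–4.7 of [**8**], the first of which comes from [**7**]. Each depends on a single example. The examples below are his or slight variants, and we claim no simplification here.

THEOREM 4.1. *Let $E=\mathbf R^n$ with $n\ge1$. No mapping $A:2^E\times E\to2^E$ satisfies any one of the following lists of conditions, in which $L$ runs through the lines containing $0$, and the union and intersection rules are required only for sets containing $x$.*

(a) *$n>1$; $A$ is convex and isotone; $A\subset K$; $A(L,0)\supset L$.*

(b) *$n>1$; $A$ is convex and satisfies* (3.3); *$A(L,0)=L$.*

(c) *$A$ is cone-valued; $A(2C,0)=2A(C,0)$ whenever $0\in C$; $A(E,0)=E$; $A(\{0\},0)=\{0\}$;* (3.2) *and the inclusion $\subset$ in* (3.3) *hold.*

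(d) *$A\subset k$; $A(E,0)=E$; the inclusion $\subset$ in* (3.3) *holds.*

(e) *$T\subset A$; $A(\{0\},0)=\{0\}$;* (3.2) *holds.*

(f) *$n>1$; $A(h^{-1}(0),0)=\ker\nabla h(0)$ for every $C^1$ map $h:E\to\mathbf R^m$ with $h(0)=0$ and $\nabla h(0)$ onto;* (3.2) *holds for closed sets whenever the relative interiors of $A(C_1,x)$ and $A(C_2,x)$ meet.*

*Proof.* Let $C$ be the union of two distinct lines through $0$. Since $K(C,0)=C$, either (a) or (b) forces $A(C,0)=C$, which is not convex.

For (c) and (d), let $S$ consist of $0$ and all $z\ne0$ with $\lfloor\log_2|z|\rfloor$ even. Then $S\cup2S=E$ and $S\cap2S=\{0\}$, so any $y\ne0$ lies in $A(S,0)$ or $A(2S,0)$. Under (c) these cones coincide, and (3.2) puts $y$ in $A(\{0\},0)$, a contradiction. Under (d), $y$ lies in $k(S,0)$ or $k(2S,0)$. This is impossible, since each of the two sets misses the open ball with center $ty$ and radius $t|y|/3$ for arbitrarily small $t>0$.

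For (e), the sets $\mathbf Q^n$ and $\sqrt2\,\mathbf Q^n$ are dense, so both have Clarke cone $E$ at $0$. They meet only at $0$, contradicting (3.2).

For (f), the spheres $|z|^2=\pm2z_1$ meet only at $0$, where $A$ assigns both the hyperplane $z_1=0$. By (3.2), $A(\{0\},0)$ contains this hyperplane. Taking $h$ to be the identity gives $A(\{0\},0)=\{0\}$ instead. $\square$

**5. Conclusions.** Table 5.1 lists the classification for the standard choices of $J$ and $M$. For other choices, the hypotheses are those of the theorems indicated.

TABLE 5.1. *A dash means no restriction.*

| Property | $Q_Y$ | $Q_X$ | $Q_\lambda$ | Further condition | Here | In [**8**] |
|---|---|---|---|---|---|---|
| Cone | – | – | – | – | 2.2(a) | 2.2 |
| Isotone | – | $\forall$ | – | – | 2.2(b) | 2.10 |
| Closed | $\forall$ | – | – | $M=Y$ or compact | 2.2(c) | 2.3 |
| Open | $\exists$ | – | – | $M=Y$ or compact | 2.2(c) | 2.5 |
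| Equality in (3.1) | – | – | $\exists$ | – | 3.2 | 3.5 |
| Intersection rule (3.2) | $\exists$ | $\exists$ | $\exists$ | – | 3.3 | 3.1 |
| Union rule (3.3) | $\forall$ | – | $\forall$ | $J=x$ | 3.4 | 3.3 |
| Convex | $\forall$ | $\exists$ | $\exists$ | $J=X$ | 3.5 | 3.15 |

Lemma 3.1 explains the last four rows. The two factors of a product share only the step length, so only $Q_\lambda$ is constrained. Two successive steps need a common step length and a common set of admissible base points, which constrains $Q_X$ as well. An intersection also shares the direction, which constrains all three quantifiers. The union rule is its negated counterpart at a fixed base point.

REFERENCES

**1.** J. M. Borwein and H. M. Strojwas, *Tangential approximations*, Nonlinear Analysis *9* (1985), 1347–1366.

**2.** S. Dolecki, *Tangency and differentiation: some applications of convergence theory*, Ann. Mat. Pura Appl. *130* (1982), 223–255.

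**3.** A. D. Ioffe, *On the theory of subdifferential*, in *Fermat Days 85: Mathematics for optimization* (North-Holland, Amsterdam, 1986).

**4.** S. S. Kutateladze, *Infinitesimal tangent cones*, Siberian Math. J. *26* (1985), 833–840.

**5.** ——— *Nonstandard tools for nonsmooth analysis*, arXiv:1206.2364 (2012).

**6.** R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Can. J. Math. *32* (1980), 257–280.

**7.** D. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. *302* (1987), 661–682; corrigendum, *311* (1989), 429–431.

**8.** ——— *The quantificational tangent cones*, Can. J. Math. *40* (1988), 666–694.
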